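# Convergence of Gradient Ascent with a Variable Learning Rate in Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn by gradient ascent often fail to settle when other agents learn at the same time. Bowling and Veloso (2001) showed that varying the learning rate by their WoLF ("Win or Learn Fast") principle cures this in two-player, two-action games. We show that a variable learning rate also suffices in a typical large general-sum game. Let both players have $n$ actions and independent standard normal payoffs. We give an uncoupled, randomized rule that chooses one positive learning rate per player per round. With probability tending to one over the game, projected gradient ascent under this rule converges almost surely to an exact Nash equilibrium, from any initial strategies fixed in advance. The expected sum of the players' regrets over all rounds is polynomial in $n$. The rule uses exact gradients, and in finitely many rounds it may take large steps. By contrast, no schedule of positive rates with divergent sums that is fixed in advance succeeds with probability above $1-1/e+o(1)$.

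## 1. Introduction

A learner among other learners faces a moving target. Gradient ascent is the simplest response, and a basic question is how little must be added to it to make play converge.

Singh, Kearns, and Mansour (2000) showed that gradient ascent can cycle even with two players and two actions. Bowling and Veloso (2001) removed these cycles without changing the direction of any step. Their players learn slowly when winning and quickly when losing, judged against a known equilibrium strategy. The proof is planar, so it leaves open whether control of the learning rate matters in general-sum games with many actions.

One line of later work changes the direction of the step, for example by predicting the opponent. It obtains convergence in structured classes of games (Zhang & Lesser, 2010; Song, Wang, & Zhang, 2019). Shugart and Altschuler (2025) vary only the step sizes, but they treat convex-concave zero-sum problems and use negative steps.

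Another line abandons the gradient. AWESOME falls back on a precomputed equilibrium (Conitzer & Sandholm, 2007). Regret testing redraws a dissatisfied player's strategy from across the strategy space (Foster & Young, 2006; Germano & Lugosi, 2007).

A third line studies random games. Simulations and methods from statistical physics indicate that standard learning rules often fail there (Galla & Farmer, 2013; Pangallo, Heinrich, & Farmer, 2019). The closest convergence theorems concern pure equilibria (Amiet, Collevecchio, & Hamza, 2021; Johnston, Savery, Scott, & Tarbush, 2023, 2026). With two players, Amiet and colleagues show that better-response dynamics converge with probability tending to $1-1/e$. This is the limiting probability that a pure equilibrium exists. Bárány, Vempala, and Vetta (2007) proved that an equilibrium using at most two actions per player exists with high probability. Their result does not say whether gradient steps can reach one.

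In this paper we prove that a variable learning rate raises the success probability of gradient ascent to $1-o(1)$. To our knowledge, this is the first global convergence theorem for gradient ascent that covers all but a vanishing fraction of large general-sum games. Section 2 describes the model and shows that rates fixed in advance cannot pass $1-1/e$. Section 3 gives the learning rule, Section 4 proves that it converges, and Section 5 discusses the result.

## 2. Gradient Ascent

### 2.1 Random Matrix Games

A game is a pair of $n\times n$ matrices $(A,B)$. The row and column players choose probability vectors $x$ and $y$, and receive $x^\top Ay$ and $x^\top By$. We write $e_i$ for the $i$th pure strategy.

The row player's *gradient* is $g=Ay$ and her *regret* is $\rho=\max_i g_i-x\cdot g$. The column player's are defined in the same way from $B^\top x$. A strategy pair is a Nash equilibrium when both regrets are zero.

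In a *random game* the $2n^2$ payoffs are independent standard normals. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We use two classical facts.

- Almost every game is nondegenerate. It then has finitely many equilibria, and in each the two supports have equal size and no unused action is a best reply (von Stengel, 2002).
- The probability that a pure equilibrium exists tends to $1-1/e$ (Goldberg, Goldman, & Newman, 1968).

### 2.2 Learning using Gradient Ascent

The players update simultaneously:

$$x_{k+1}=\Pi(x_k+\ell^r_k\,Ay_k),\qquad y_{k+1}=\Pi(y_k+\ell^c_k\,B^\top x_k). \tag{1}$$

The learning rates $\ell^r_k,\ell^c_k$ are positive numbers. The map $\Pi$ is Euclidean projection onto the simplex: $\Pi(z)_i=(z_i-\Lambda)_+$, with $\Lambda$ chosen to make the sum one. A step $x'=\Pi(x+\ell g)$ has the following elementary properties.

**(P1)** Once its support is fixed, $x'$ is given by an affine function of $x+\ell g$ whose coordinates sum to one.

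**(P2)** $\|x'-x\|\le\ell\|g\|$, and $\|x'-x\|^2\le\ell\,g\cdot(x'-x)\le\ell\rho$. In particular, a player with zero regret does not move.

**(P3)** Let $\ell^*$ be the least $\ell\ge0$ for which $x'$ is a best reply to $g$. If $i$ is the unique best action, then $x'=e_i$ exactly when $\ell\ge\ell^*$, and
$$\ell^*=\max_{i'\ne i}\frac{1-x_i+x_{i'}}{g_i-g_{i'}}.$$

**(P4)** Suppose $x$ is supported on the two best actions, whose payoffs differ by $\gamma>0$, with mass $\mu$ on the worse. Then $x'$ stays on this edge, with mass $(\mu-\ell\gamma/2)_+$ on the worse action. Thus $\ell^*=2\mu/\gamma$.

### 2.3 Analysis of Fixed Schedules

**Theorem 1.** *Fix $(x_0,y_0)$ and positive rates with $\sum_k\ell^r_k=\sum_k\ell^c_k=\infty$. For almost every game, (1) does not converge to a Nash equilibrium that is not pure. Hence, in a random game, it converges to a Nash equilibrium with probability at most $1-1/e+o(1)$.*

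**Proof.** Suppose play in a nondegenerate game converges to an equilibrium $(x^*,y^*)$ with supports $I,J$ of size at least two.

*The supports become $I$ and $J$.* Let $v$ be the row player's equilibrium payoff. For some $c>0$ and all large $k$, we have $g_i\ge v-c$ on $I$ and $g_i\le v-3c$ off $I$. If $\Lambda\ge\ell(v-2c)$, each coordinate off $I$ falls by at least $\ell c$ or becomes zero. Otherwise each coordinate in $I$ rises by at least $\ell c$. So the mass off $I$ falls by at least $\ell c$ or vanishes. The same holds for the column player. The supports therefore equal $I,J$ from some round $T$ on.

Let $P_I$ be the orthogonal projection onto vectors supported on $I$ with sum zero. Put $\tilde A=P_IAP_J$ and $\tilde B=P_IBP_J$. Almost surely these are invertible maps between the ranges of $P_J$ and $P_I$. From round $T$ on, the deviations $a=x-x^*$ and $b=y-y^*$ obey
$$a'=a+\ell^r\tilde Ab,\qquad b'=b+\ell^c\tilde B^\top a.$$
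Let $E$ be the subspace of deviations at round $T$ that this linear recursion sends to zero in the limit. It depends on the game only through $(\tilde A,\tilde B)$.

*The subspace $E$ is proper.* If every eigenvalue $\lambda$ of $\tilde A\tilde B^\top$ is negative, each step has determinant $\prod_\lambda(1-\ell^r\ell^c\lambda)\ge1$, so not all orbits tend to zero. Shugart and Altschuler (2025) use this obstruction for bilinear zero-sum problems.

Otherwise some eigenvalue equals $\zeta^2$ with $\operatorname{Re}\zeta>0$. For a corresponding left eigenvector $\xi$, put $z=\xi^\top a$ and $\omega=\xi^\top\tilde Ab/\zeta$. Then $z'=z+\ell^r\zeta\omega$ and $\omega'=\omega+\ell^c\zeta z$. So $Q=\operatorname{Re}(\bar z\omega)$ satisfies
$$Q'=(1+\ell^r\ell^c|\zeta|^2)\,Q+\operatorname{Re}\zeta\,\big(\ell^c|z|^2+\ell^r|\omega|^2\big).$$
On an orbit starting with $b=0$ and $z\ne0$, $Q$ becomes positive and never decreases. That orbit does not tend to zero.

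*Play misses $E$.* Fix $I,J,T$ and all supports up to round $T$; there are countably many choices. Write $A=\tilde A+A^\circ$ and $B=\tilde B+B^\circ$, and condition on $(\tilde A,\tilde B)$, which is independent of $(A^\circ,B^\circ)$. With $\bar x,\bar y$ uniform on $I,J$,
$$y^*=\bar y-\tilde A^{-1}P_IA^\circ\bar y,\qquad x^*=\bar x-(\tilde B^\top)^{-1}P_J{B^\circ}^{\top}\bar x.$$
By (P1), the deviation at round $T$ is then a polynomial $\Psi(A^\circ,B^\circ)$.

Restrict $\Psi$ to $A^\circ=f\mathbf 1^\top$ and $B^\circ=\mathbf 1f'^\top$, with $f,f'$ in the ranges of $P_I,P_J$. The restriction is affine in $(f,f')$. Its linear part is $((\tilde B^\top)^{-1}f',\tilde A^{-1}f)$ plus a map whose coefficients are polynomial in $(\tilde A,\tilde B)$. The inverses dominate when $(\tilde A,\tilde B)$ is scaled toward zero, so the determinant of the linear part is a nonzero rational function.

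Thus $\Psi$ is onto for almost every $(\tilde A,\tilde B)$. Composing $\Psi$ with a nonzero linear functional that vanishes on $E$ gives a nonzero polynomial. So $\Psi\in E$ has probability zero. ∎

## 3. WoLF with Random Steps

Theorem 1 shows that the rates must respond to play. In round $k$, each player computes her own gradient and regret $\rho_k$, and chooses her rate using private randomness.

- With probability $\min(1,n^6\rho_k)$ she takes a **random step**: $\ell=U\ell^*$, with $U$ uniform on $(0,2)$.
- Otherwise she takes a **WoLF step**, where $\rho_{-1}=0$:
$$\ell=\begin{cases}1/n&\text{if }\rho_k\le\rho_{k-1}\quad\text{(winning)},\\ 2/n&\text{otherwise}\qquad\quad\text{(losing)}.\end{cases}$$

We call (1) with these rates WoLF-RS. A player needs neither the opponent's payoffs nor an equilibrium, and every move is a projected gradient step.

The two-rate step is Bowling and Veloso's. Testing for winning by the trend of an observed quantity is an idea of Banerjee and Peng (2003), who use the change in the gradient. Randomizing when regret is high comes from regret testing, though here only the length of the step is random.

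## 4. Analysis of WoLF-RS

Our main result is the following.

**Theorem 2.** *There are sets $\mathcal G_n$ of $n\times n$ games, containing a random game w.h.p., with the following property. For every initial pair $(x_0,y_0)$ and almost every game in $\mathcal G_n$, if both players follow WoLF-RS, then almost surely they take finitely many random steps and their strategies converge to a Nash equilibrium. Moreover, with the expectation over the players' randomization,*
$$\mathbb E\sum_{k=0}^\infty(\rho^r_k+\rho^c_k)\le n^{300}.$$

The proof rests on one observation. Against a pure column $j$, the row player's gradient path usually ends along the edge between her two best rows. By stopping at different points of this edge, she makes many different columns optimal for her opponent. This defines a directed graph on the columns.

A loop in this graph often marks an equilibrium of matching-pennies type, at which WoLF steps converge. We show that such loops can be reached from everywhere by short paths.

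Throughout, $n$ is sufficiently large and constants in $O(\cdot)$ are absolute. We first dispose of ties.

**Lemma 1.** *Fix $(x_0,y_0)$. For almost every game, almost surely, no gradient met by WoLF-RS has two equal entries.*

**Proof.** Draw all the variables $U$ in advance. Suppose there is no tie before round $k$. For the earlier rounds, fix the types of step, the WoLF rates, the supports, and the indices $i,i'$ that give $\ell^*$ in (P3). There are finitely many such patterns. For each, (P1) and (P3) express the iterates as rational functions of $A$, $B$ and the $U$'s.

In these expressions replace $(A,B)$ by $(\varepsilon A,\varepsilon B)$. The factor $\varepsilon$ cancels from $\ell g$ in random steps and remains in WoLF steps. Let $\varepsilon$ and all the $U$'s tend to zero. By induction, for generic $(A,B)$, each iterate tends to a constant vector with sum one. Indeed, each difference $(Ay)_i-(Ay)_{i'}$ then tends to a nonzero linear form in $A$, and likewise for $B$, so the next increments tend to zero.

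The differences at round $k$ are therefore nonzero rational functions, and vanish with probability zero. Fubini's theorem gives the claim. ∎

### 4.1 The Geometry of a Random Game

Put
$$L=\log n,\quad D=\lfloor L^{1/5}\rfloor,\quad s_d=dL^{-2/5},\quad\sigma=2L^{-1/5},\quad w=L^{-3},\quad K=\lceil40L/\log L\rceil.$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail.

**Lemma 2.** *Let $z_1>z_2>z_3$ be the largest of $n$ independent standard normals.*

*(a) $\Pr(z_3<\sqrt L)\le1/n$.*

*(b) $\Pr(z_a-z_{a+1}\le t)=O(t\sqrt L)$ for $a=1,2$ and $0<t\le1$.*

*(c) Given any value $z_2\ge\sqrt L$, the probability that $z_1-z_2>t$ is at most $e^{-t\sqrt L}$.*

**Proof.** Part (a) follows from $n\bar\Phi(\sqrt L)\ge n^{1/3}$. Given $z_{a+1}=z$, the gap $z_a-z_{a+1}$ exceeds $t$ with probability $\exp(-a\int_z^{z+t}\phi/\bar\Phi)$. Now use the standard bounds $z\le\phi(z)/\bar\Phi(z)\le z_++1$ and $\mathbb E(z_1)_+=O(\sqrt L)$. ∎

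Call a game *regular* if it satisfies three conditions.

**(R1)** All payoffs have absolute value at most $3\sqrt L$.

**(R2)** Against each pure strategy, the best reply beats every other action by at least $n^{-2}$.

**(R3)** If two actions tie against a mixture of two opposing actions, the payoff of every third action differs from theirs by at least $n^{-7}$.

**Lemma 3.** *A random game is regular w.h.p.*

**Proof.** Union bounds and Lemma 2(b) give (R1) and (R2).

For (R3), let $f_1,f_2,f_3$ be the payoffs of three actions along an edge of the opponent's simplex, as affine functions on $[0,1]$. Consider the determinant with rows $(1,f_a(0),f_a(1))$. Given the first two rows it is normal, with standard deviation equal to the distance between two independent normal points in the plane. The reciprocal of that distance has finite mean. So the determinant has absolute value below $n^{-6}$ with probability $O(n^{-6})$, and w.h.p. this happens for none of the $O(n^5)$ choices.

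When $f_1(s)=f_2(s)$, the absolute value of the determinant is $|f_1'-f_2'|\,|f_1(s)-f_3(s)|$. By (R1), the first factor is at most $12\sqrt L$. ∎

For a column $j$, let $p=p(j)$ and $q=q(j)$ be the best and second-best rows against it. Put
$$\gamma_j=A_{pj}-A_{qj},\qquad x_j(s)=(1-s)e_p+se_q.$$
Three further notions depend only on $A$. In each, $i$ ranges over the rows other than $p,q$.

- Column $j$ is *open from $x$* if $x_p=x_q=0$ and $A_{qj}-A_{ij}\ge2\gamma_j(x_i+\sigma)$ for all $i$.
- Column $j$ is *sharp* if $\sum_i\bar\Phi\big((A_{qj}-A_{ij})/\gamma_j\big)\le\bar\Phi(4)$.
- Column $j'\neq j$ *answers* $j$ if $A_{pj'}\le0$, $A_{qj'}\ge1$, and $\gamma_jA_{ij'}\le A_{qj}-A_{ij}$ for all $i$.

A sharp column has $A_{qj}-A_{ij}\ge4\gamma_j$ for all $i$. It is therefore open from every $x$ with $x_p=x_q=0$.

**Lemma 4.** *Each column is sharp with probability at least an absolute constant $c_0\in(0,1)$, independently of $(p,q)$. W.h.p., every sharp column is answered by at least $n/20$ columns.*

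**Proof.** Sharpness depends only on the sorted values, which are independent of their positions.

Let $z=A_{qj}$. Since $\bar\Phi(z)$ is the second smallest of $n$ uniform variables, the event $1\le n\bar\Phi(z)\le2$ has probability bounded below. Condition on such a $z$. Then $\sqrt L\le z\le\sqrt{2L}$ and $n\phi(z)\le4\sqrt L$.

Put $\gamma=\varepsilon/\sqrt L$ with $\varepsilon\le1$. The lower entries are independent normals conditioned to lie below $z$, so
$$\mathbb E\sum_i\bar\Phi\Big(\frac{z-A_{ij}}\gamma\Big)\le2n\phi(z)\int_0^\infty\bar\Phi(t/\gamma)e^{zt}\,dt\le8\varepsilon\int_0^\infty\bar\Phi(t)e^{2t}\,dt.$$
For a small constant $\varepsilon$, Markov's inequality shows that the sum is at most $\bar\Phi(4)$ with probability at least $1/2$. Independently, $\gamma_j\le\gamma$ with probability at least $1-e^{-\varepsilon}$, by Lemma 2(c). Together these events make $j$ sharp.

Given a sharp column, the other columns answer it independently, each with probability at least $\frac12\bar\Phi(1)(1-\bar\Phi(4))>1/14$. Chernoff's bound and a union bound finish the proof. ∎

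We turn to $B$. For two distinct rows $p,q$, let $l_d$ be the column player's best reply to $(1-s_d)e_p+s_de_q$, for $0\le d\le D$. Call the ordered pair $(p,q)$ *spread* if:

- both rows of $B$ have entries of absolute value at most $3\sqrt L$;
- at $s_d$, column $l_d$ beats all other columns by at least $L^{-2}$, for each $d$;
- $l_0,\dots,l_D$ are distinct.

In that case $l_d$ still wins by at least $L^{-2}/2$ whenever $|s-s_d|\le w$. The next lemma reflects the fact that the convex hull of $n$ normal points in the plane has on the order of $\sqrt{\log n}$ vertices on average (Rényi & Sulanke, 1963).

**Lemma 5.** *A fixed pair of rows is spread with probability $1-O(1/L)$, and this event is independent of $l_0$. Given that the pair is spread, $(l_0,\dots,l_D)$ is uniform over sequences of distinct columns.*

**Proof.** The claims about independence and uniformity follow by permuting columns. The first two conditions fail with probability $O(1/n+DL^{-3/2})$, by Lemma 2(b).

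For the third, let $Z_l=(B_{pl},B_{ql})$, and let $u_d$ be the unit vector along $(1-s_d,s_d)$. Except with probability $1/L$, all $\|Z_l\|^2\le2L+2\log L$. Put $z=\sqrt{2L-4\log L}$, so that $n\bar\Phi(z)\ge L$. Except with probability $(D+1)e^{-L}$, we have $u_d\cdot Z_{l_d}\ge z$ for all $d$.

Distinct vectors $u_d$ are at an angle $\theta\in[L^{-2/5},\pi/2]$. If one point $Z_l$ were best for two of them, then
$$2L-4\log L\le\|Z_l\|^2\cos^2(\theta/2)\le(2L+2\log L)\big(1-L^{-4/5}/5\big),$$
which is false for large $n$. ∎

We can now define the graph. Let $T(j)=\{l_1,\dots,l_D\}$ if $(p(j),q(j))$ is spread, and $T(j)=\emptyset$ otherwise.

Suppose $j\in T(j)$. The values of $s$ for which $j$ is a best reply to $x_j(s)$ form an interval, whose left endpoint $s^*$ lies in $[w,s_D]$. Let $j'$ be the best reply just to the left of $s^*$. We call $j$ a *target* if it is sharp, $j\in T(j)$, and $j'$ answers $j$.

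### 4.2 The Dynamics in a Regular Game

In this subsection the game is fixed and regular. Probabilities refer to the players' randomization, given any history. A player is *at rest* if she plays a pure strategy that is her unique best reply. By (P2) she does not move in that round. Let $b(i)$ be the best column against row $i$.

**Lemma 6.** *(a) A player facing a pure strategy moves to her pure best reply with probability at least $1/2$.*

*(b) Suppose some player takes a random step in the current round, and no ties occur. With probability at least $n^{-7}/128$, play reaches a pair $(e_i,e_{b(i)})$ within five rounds.*

**Proof.** (a) A random step succeeds when $U\ge1$. A WoLF step is possible only if $\rho<n^{-6}$. Then (R2) shows that the mass off the best reply is below $n^{-4}$. By (P3), $\ell^*\le2n^{-2}\le1/n$, so that step succeeds too.

(b) Say the row player takes the random step. With probability $1/2$ she moves to some $e_i$.

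In the next round, with probability at least $1/4$, the column player moves to $e_{b(i)}$ while the row player either takes a random step with $U\ge1$ or takes a WoLF step. A WoLF step moves her by at most $\sqrt2\,n^{-7/2}$, by (P2). By (R1) and (R2), so small a move leaves the column player at rest.

In the other case both strategies are now pure. A random step with $U\le n^{-7}$ then moves the row player by at most $n^{-7}\cdot2n^2\cdot3\sqrt{nL}$. So with probability at least $n^{-7}/4$, she makes a move no larger than $\sqrt2\,n^{-7/2}$ while the column player moves to her best reply. The column player is then at rest.

The argument with the roles exchanged is the same. Once a player is at rest, at most two applications of (a) give a pair $(e_i,e_{b(i)})$. ∎

Say that play is *ready at $j$* if the pair is $(x,e_j)$, the column player is at rest, and $j$ is open from $x$.

**Lemma 7.** *Suppose play is ready at $j$. The row player takes a random step, and if $1-2\sigma\le U\le1$ the next pair is $(x_j(s),e_j)$ with $s=(1-U)/2$.*

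*Moreover, let $l\in T(j)$ with $l\ne j$. With probability at least $w^2/4$, two rounds later the column player is at rest at $e_l$ and the row strategy is supported on $\{p(j),q(j)\}$.*

**Proof.** The row player's regret is at least $\gamma_j\ge n^{-2}$, so her step is random. Openness and (P3) give $\ell^*=1/\gamma_j$.

Take $\ell=U/\gamma_j$ and $\Lambda=\ell A_{qj}-s$. The coordinates $p,q$ of $x+\ell Ae_j-\Lambda\mathbf 1$ are $1-s$ and $s$. Any other coordinate is at most $x_i+s-2U(x_i+\sigma)\le0$. This proves the first claim.

Let $l=l_d$. With probability $w$, the first step gives $s\in[s_d,s_d+w]$. The regrets are then $s\gamma_j$ and at least $L^{-2}/2$, so both players next take random steps. With probability $1/2$ the column player moves to $e_l$. With probability $w/2$ the row player draws $U\le w$. By (P4), this multiplies $s$ by $1-U$ and keeps it within $w$ of $s_d$. ∎

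The next lemma is where WoLF acts. Its inward spiral is a finite-step form of Lemmas 7 and 8 of Bowling and Veloso (2001).

**Lemma 8.** *Suppose play is ready at a target $j$. With probability at least $n^{-40}/8$, no random step is taken after the next two rounds.*

**Proof.** *The equilibrium.* Write $y(t)=(1-t)e_j+te_{j'}$. Against $y(t)$, row $q$ beats row $p$ by $u(t-t^*)$, where
$$u=\gamma_j+A_{qj'}-A_{pj'},\qquad t^*=\gamma_j/u.$$
Put $\tau=t^*/(1-t^*)\le\gamma_j$. Since $j'$ answers $j$, every other row $i$ satisfies
$$A_{ij}+\tau A_{ij'}\le A_{qj}\le A_{qj}+\tau A_{qj'}.$$
So $p$ and $q$ are best replies to $y(t^*)$.

Against $x_j(s)$, column $j$ beats $j'$ by $v(s-s^*)$, for some $v>0$. Both are best replies at $s^*$. Hence $(x_j(s^*),y(t^*))$ is an equilibrium.

Regularity and the definitions give
$$1\le u\le12\sqrt L,\qquad L^{-2}\le v\le12\sqrt L,\qquad s^*,t^*\in[n^{-3},1-n^{-3}].$$
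By (R3), each player's two equilibrium actions remain her two best as long as the opponent's coordinate is within $n^{-8}$ of its equilibrium value.

*Landing.* Put $\delta=n^{-10}$. By Lemma 7, the first round gives $s\in[s^*-\delta,s^*-\delta/2]$ with probability $\delta/2$.

The column player's regret is now at least $L^{-2}\delta/2$, so she takes a random step with probability at least $\delta$. By (P4), that step gives $t=\min(U,1)$, which is within $\delta$ of $t^*$ with probability $\delta$. The row player has regret $s\gamma_j\ge n^{-6}$, and draws $U\le\delta$ with probability $\delta/2$. So with probability at least $\delta^4/4$, after two rounds $|s-s^*|\le2\delta$ and $|t-t^*|\le\delta$.

*The spiral.* Restart the clock, and consider the trajectory on which all further steps are WoLF steps. Put
$$\alpha=\sqrt v\,(s-s^*),\quad\beta=\sqrt u\,(t-t^*),\quad V=\alpha^2+\beta^2,\quad h=\frac{\sqrt{uv}}{2n}.$$
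Then $V_0\le60\sqrt L\,\delta^2$ and $1/(2nL)\le h\le6\sqrt L/n$. While $V\le2V_0$, both $s$ and $t$ are within $L^2\delta$ of their equilibrium values, and (P4) gives
$$\alpha'=\alpha+mh\beta,\qquad\beta'=\beta-m'h\alpha,$$
where $m/n$ and $m'/n$ are the two rates. Consequently
$$V'-V\le2h(m-m')\alpha\beta+4h^2V. \tag{2}$$

Put $\theta=10^{-3}$, and consider a round $k\ge1$ with $|\alpha\beta|\ge\theta V$. Both $|\alpha|$ and $|\beta|$ are at least $\theta\sqrt V$. The last step changed each of $\alpha,\beta$ by at most $3h\sqrt V$, so it changed neither sign.

The row player's regret is $\sqrt u\,|\beta|\,\mu$, where $\mu\ge n^{-3}/2$ is her mass on the worse row. In the last step the relative change of $|\beta|$ was at least $\theta h/2$, and that of $\mu$ was $o(h)$. So her regret rose exactly when $|\beta|$ rose, that is, when $\alpha\beta<0$. Likewise, the column player's regret rose exactly when $\alpha\beta>0$. Thus $(m-m')\alpha\beta=-|\alpha\beta|$ in such a round.

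By (2), every round $k\ge1$ has $V'\le(1+3\theta h)V$, and those with $|\alpha\beta|\ge V/4$ have $V'\le(1-h/3)V$. Round $0$ multiplies $V$ by $1+O(h)$.

Since $\alpha\beta'-\beta\alpha'=-h(m'\alpha^2+m\beta^2)$, each step turns $(\alpha,\beta)$ clockwise by an angle between $h/2$ and $3h$. A block of $\lceil\pi/h\rceil$ rounds therefore covers a quarter turn. Within a quarter turn, the region $|\alpha\beta|\ge V/4$ consists of at most two arcs, of total angle $\pi/3$. So at least $\pi/(9h)-3\ge1/(3h)$ rounds of the block begin in that region.

Over each block after round $0$, $V$ is thus multiplied by at most $e^{-1/9+1/100}\le e^{-1/10}$. Inside a block it grows by a factor of at most $e^{1/100}$. By induction $V\le2V_0$ always, and the sum of both regrets along the whole trajectory is $O(L^{1/4}\sqrt{V_0}/h)\le nL^2\delta$.

The probability that play ever leaves this trajectory by a random step is at most $n^6\cdot nL^2\delta<1/2$. ∎

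### 4.3 Targets Can Be Reached from Everywhere

Put $\kappa=L^{-1/20}$. Let $R$ be the set of the first $\lceil\kappa n\rceil$ rows, and let $N=\lfloor c_0\kappa^2n/10\rfloor$.

Examine the columns in order. Accept $j$ if it is sharp and $p(j),q(j)$ are rows of $R$ not used by an earlier accepted column. Stop after $N$ acceptances, and call the accepted set $\mathcal C$.

Let $F_0$ be the set of targets in $\mathcal C$. Writing $S_a=F_0\cup\dots\cup F_a$ and $S_{-1}=\emptyset$, define
$$F_{a+1}=\{j\in\mathcal C\setminus S_a:\ T(j)\cap F_a\ne\emptyset\},\qquad S=S_K.$$
From every column of $S$, a path of at most $K$ edges inside $\mathcal C$ leads to a target. The set $S$ depends only on $A$ and on the rows of $B$ that lie in $R$.

**Lemma 9.** *W.h.p., $|S|\ge N/200$.*

**Proof.** During the selection at least half of $R$ remains unused. So until the selection stops, each column is accepted with conditional probability at least $c_0\kappa^2/5$. Hence $|\mathcal C|=N$ w.h.p.

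Fix a matrix $A$ for which this holds and every sharp column has at least $n/20$ answers. The pairs of rows of $B$ belonging to different $j\in\mathcal C$ are independent. Put $\nu=ND/n$, which is of order $L^{1/10}$.

By Lemma 5, $j\in T(j)$ with probability at least $D/(2n)$. Given this, $j'$ is uniform over the other columns, by symmetry. So each $j\in\mathcal C$ is a target with probability at least $D/(40n)$, and $F_0$ is empty with probability at most $e^{-\nu/40}$.

Now condition on $F_0,\dots,F_a$. The row pairs of the columns $j\in\mathcal C\setminus S_a$ remain independent. Each is conditioned only on $j$ not being a target and on $T(j)$ missing $S_{a-1}$. The conditional probability that $j\in F_{a+1}$ is thus at least the unconditional probability that $T(j)$ misses $S_{a-1}\cup\{j\}$ and meets $F_a$. If $|S_{a-1}|\le n/(4D)$, Lemma 5 bounds this below by
$$\tfrac14\big(1-e^{-D|F_a|/n}\big)\ge\tfrac18\min\big(1,D|F_a|/n\big). \tag{3}$$

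Suppose the layers have so far at least doubled at each stage, and $|F_a|<n/(8D)$. Then $|S_a|\le n/(4D)\le N/2$. By (3) and Chernoff's bound, $|F_{a+1}|\ge\nu|F_a|/32$, except with probability $e^{-\nu|F_a|/128}$. These failure probabilities sum to $o(1)$.

So w.h.p. a first layer with $|F_a|\ge n/(8D)$ appears at some $a\le(10+o(1))L/\log L<K$. If $|S_a|\ge N/2$ we are done. Otherwise (3) shows that at least $N/2$ columns independently join $F_{a+1}$, each with probability at least $1/64$. Then $|F_{a+1}|\ge N/200$ w.h.p. ∎

For a starting row $i_0$, define the best-reply chain by $j_a=b(i_{a-1})$ and $i_a=p(j_a)$. Call an index $a\in\{1,\dots,K\}$ an *exit* if:

- $j_a$ is open from $e_{i_{a-1}}$;
- $p(j_a)$ and $q(j_a)$ lie outside $R$;
- $T(j_a)$ meets $S$.

**Lemma 10.** *W.h.p., for every row $i_0$, either $(i_0,b(i_0))$ is a pure equilibrium or the chain from $i_0$ has an exit.*

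**Proof.** Fix $i_0$. Let $m\le K$ be the largest number for which $i_0,\dots,i_m$ are distinct. The columns $j_1,\dots,j_m$ are then distinct too. If $m=0$, then $(i_0,j_1)$ is a pure equilibrium.

The values of the maps $b$ and $p$ are independent and uniform. For the chain to stop at length $a$, it must next repeat one of $a$ columns or one of $a+1$ rows. So
$$\Pr(m=a)\le(2a+1)/n\qquad(a<K). \tag{4}$$

An index $a\le m$ that is not an exit fails in at least one of three ways.

1. The row $i_a$ lies in $R$.
2. The column $j_a$ is not open from $e_{i_{a-1}}$, or $q(j_a)$ lies in $R\cup\{i_0,\dots,i_m\}\cup\{q(j_1),\dots,q(j_{a-1})\}$.
3. Neither of these occurs, but $T(j_a)$ misses $S$.

We bound the three types by successive conditioning.

*Type 1.* Given $m$, the sequence $i_1,\dots,i_m$ is uniform over sequences of distinct rows other than $i_0$, by symmetry. So any $r$ specified indices all fail in this way with probability at most $(2\kappa)^r$.

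*Type 2.* Condition also on the map $p$ and on $b(i_0),\dots,b(i_m)$. The columns of $A$ remain independent, each conditioned only on the position of its maximum. Reveal $j_1,\dots,j_m$ in order. The row $q(j_a)$ is uniform over $n-1$ rows, so it is forbidden with probability $O(\kappa)$.

Let $z_1>z_2>z_3$ be the top entries of column $j_a$. It is open from $e_{i_{a-1}}$ provided that
$$z_2\ge\sqrt L,\qquad z_1-z_2\le\frac{\log L}{\sqrt L},\qquad z_2-z_3\ge\frac{2\sigma\log L}{\sqrt L},\qquad A_{i_{a-1}j_a}\le\frac{\sqrt L}2.$$
By Lemma 2, the first three conditions fail with probability $O(1/L+\sigma\log L)=O(\kappa)$. The last fails with probability at most $2\bar\Phi(\sqrt L/2)=O(\kappa)$. So each index has conditional probability $O(\kappa)$ of a type 2 failure, whatever the earlier columns were.

*Type 3.* Condition further on all of $A$ and on the rows of $B$ in $R$. This determines $S$ and the failures of the first two types. Suppose $|S|\ge N/200$.

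The row pairs $(i_a,q(j_a))$ of the remaining indices are disjoint and lie outside $R$. They are independent, and each is conditioned only on its column $l_0=b(i_a)$. By Lemma 5, each fails with probability at most
$$O(1/L)+e^{-D(|S|-1)/n}=O(\kappa).$$

Now sum over the $3^m$ assignments of types to indices. Given $m$, the probability that $|S|\ge N/200$ and there is no exit is at most $(C\kappa)^m$, for an absolute constant $C$. By (4), the probability that this happens with $m\ge1$ is at most
$$\sum_{a=1}^{K-1}\frac{2a+1}n(C\kappa)^a+(C\kappa)^K=O(\kappa/n)+n^{-2+o(1)}=o(1/n).$$
A union bound over $i_0$, together with Lemma 9, completes the proof. ∎

### 4.4 Convergence

**Proof of Theorem 2.** For large $n$, let $\mathcal G_n$ consist of the regular, nondegenerate games that satisfy the conclusion of Lemma 10. For smaller $n$, let it be empty. Lemmas 3 and 10 show that a random game lies in $\mathcal G_n$ w.h.p. Fix $(x_0,y_0)$ and a game in $\mathcal G_n$ for which Lemma 1 holds.

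Condition on the history up to some round, and on a random step being taken in that round. Consider the following continuation.

1. Play reaches a pair $(e_{i_0},e_{b(i_0)})$. By Lemma 6(b), this has probability at least $n^{-7}/128$. If the pair is an equilibrium, play stays there and no more random steps occur.
2. Otherwise play follows the best-reply chain to $(e_{i_{a-1}},e_{j_a})$, where $a$ is an exit. By Lemma 6(a), this has probability at least $4^{-K}$. Play is now ready at $j_a$.
3. Play moves to a column of $S$, and then inside $\mathcal C$ to a target, by at most $K+1$ applications of Lemma 7. Play is ready after each one. Indeed, the new column is sharp, and its two best rows are disjoint from those of the previous column.
4. The event of Lemma 8 occurs.

This continuation has probability at least
$$\pi_n=\frac{n^{-7}}{128}\cdot4^{-K}\cdot\Big(\frac{L^{-6}}4\Big)^{K+1}\cdot\frac{n^{-40}}8=n^{-287-o(1)}.$$
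On it, no random step occurs more than $H=4K+10$ rounds later.

Let $\tau_1$ be the first round with a random step, and let $\tau_{a+1}$ be the first such round after $\tau_a+H$. We have shown that $\Pr(\tau_{a+1}<\infty\mid\tau_a<\infty)\le1-\pi_n$. The expected number of random steps is therefore at most $2(H+1)/\pi_n\le n^{288}$.

By (R1), every regret satisfies $\rho\le6\sqrt L\,\min(1,n^6\rho)$, and the minimum is the conditional probability of a random step. So the expected sum of all regrets is at most $6\sqrt L\,n^{288}\le n^{300}$.

Almost surely, then, the regrets tend to zero and all steps are eventually WoLF steps. Every limit point of play is a Nash equilibrium, and by (P2) the step lengths tend to zero. Since there are finitely many equilibria, play converges to one of them. ∎

Continuity of the payoffs and the bound on total regret give the following.

**Corollary 1.** *In the setting of Theorem 2, the players' expected payoffs converge almost surely to those of a Nash equilibrium. For every $\varepsilon>0$, the expected number of rounds in which some player could gain more than $\varepsilon$ by deviating is at most $n^{300}/\varepsilon$.*

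## 5. Discussion

### 5.1 Why One Number Suffices

A learning rate is a single control for a strategy with $n$ coordinates. It does two jobs here. Far from equilibrium, it decides where a player stops along her gradient path. In a large random game this selects among a growing number of replies, which is enough to leave every best-reply cycle. Near a target, the game is effectively a two-action game, and the planar mechanism of WoLF applies.

By Theorem 1, a fixed schedule cannot do the second job. Neither can a random schedule with divergent sums drawn independently of the game, as conditioning on the schedule shows.

### 5.2 Limits of the Result

Theorem 2 concerns two players and square games with independent normal payoffs. It makes no claim about every game, about correlated payoffs, or about the original WoLF-IGA rule. The players observe exact gradients.

The random steps are not infinitesimal, and their rates are not confined to a fixed interval, as Bowling and Veloso's are. Only finitely many are taken, after which the rates are $1/n$ and $2/n$. Whether a fixed bound on the ratio of rates suffices throughout remains open.

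The exponent 300 comes from following a single favorable path. It shows that the total regret is polynomial, but it is not a practical estimate.

## 6. Conclusion

In a large two-player game with independent normal payoffs, gradient ascent with a fixed positive schedule of divergent sum reaches equilibrium with probability at most $1-1/e+o(1)$. If each player instead sets her learning rate from her own gradient and regret, the probability tends to one, and the expected total regret is polynomial w.h.p. The variable learning rate, introduced for games with two actions, is thus enough to make gradient ascent converge in almost all large games of this kind.
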